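# Why Hashes Must Travel: Rounds and Bits for Finding High Similarity Vectors along Graph Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendation systems need all pairs of vectors whose cosine similarity exceeds a small threshold $\tau$. The WHIMP algorithm of Sharma, Seshadhri and Goel finds them in three rounds, in a model where rows and columns are processors that communicate along the non-zeros. For $n$ vectors, its analysis charges $\tau^{-2}n\log n$ bits for hashes. This counts each hash once, although a hash is delivered along every non-zero of its column.

We prove that, in this model and with every edge charged separately, such replication is unavoidable in few rounds. Let $\tau\le 1/5$ and $R\le c\log n/\log(\tau^{-1}\log n)$, where $c$ is a small constant. Every randomized $R$-round algorithm with recall $1/2$ sends $\Omega(\tau^{-4}n\log n/R)$ bits on some input with no similar pair. The bound needs no precision guarantee and also holds for self-joins. For constant $R$ it is tight up to a constant factor, and WHIMP attains it on the first of our two hard inputs. We also determine the tradeoff between rounds and bits for $R\le c\log n/\log\log n$, up to logarithmic factors and a constant in an exponent. In particular, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient to come within polylogarithmic factors of WHIMP's stated communication bound for all $\tau$.

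## 1. Introduction

Two users of a social network are considered similar when they share many followers. A cosine similarity of $0.2$ is already a useful signal, and at such thresholds communication is the main cost of finding all similar pairs. WHIMP [15] reduces this cost by combining wedge sampling [7] with SimHash [6]. Each vector sends a hash of $\ell=O(\tau^{-2}\log n)$ bits to its coordinates. Each coordinate then samples pairs and discards those whose hashes look dissimilar.

Theorem 4.1 of [15] bounds the communication by an output term, plus the number of non-zeros, plus $\ell$ per vector. Section 8 of the same paper charges $\ell$ per *non-zero*, and reports that this shuffle is close to half of the measured total. We ask whether any algorithm can close the gap between these two counts.

### 1.1 Problem Statement

**Problem 1.1.** Given non-negative $d\times n$ matrices $A,B$ whose columns have norm at most 1, and $\tau>0$, output all pairs $(a,b)$ with $(A^TB)_{a,b}\ge\tau$.

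WHIMP also guarantees that, with high probability, no pair below $\tau/4$ is output. Our algorithms keep this guarantee. Our lower bounds do not assume it.

### 1.2 Challenges

**Interaction.** An algorithm need not send hashes at all. It can send a short filter, refine it over many rounds, and relay coded messages through other vertices.

**No hard bottleneck.** We want a bound on total communication. An algorithm may spend heavily on a few edges and nothing on the rest.

**No large output.** The bound should hold when there is nothing to report. We therefore cannot argue that a processor must learn a long answer.

### 1.3 Why previous approaches fail

Lower bounds for inner product sketches [2, 13] control the length of a summary, but not how many times it must be sent. Work on one-round similarity joins [5, 14] and on two-party matrix products [16] concerns other communication models.

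The closest techniques come from distributed triangle detection. Bandwidth bounds that are linear in the degree are known there for one round [1, 11]. Assadi and Sundaresan [3] proved the first super-constant round bound for randomized algorithms. Danieli and Waizer [9] improved it to $\Omega(\log n/\log\log n)$, by replacing every vertex of a triangle with a substitute that treats its edges independently. We use their substitute: Lemmas 5.2 and 5.3 below are adaptations of their arguments, reproved for our setting.

Their replacement is accurate only when an edge carries fewer bits than the square root of the degree. For columns with $\tau^{-2}$ non-zeros, this stops at $\tau^{-1}$ bits per edge, and it does not apply to columns of constant degree. We need $\tau^{-2}\log n$ bits per edge, which is more than the degree. The new step is Lemma 5.5, which leaves the columns unchanged and measures how much correlation they can carry.

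### 1.4 Results

**Lower bound.** For $\tau\le1/5$ and $R\le c\log n/\log(\tau^{-1}\log n)$, every $R$-round algorithm needs $\Omega(\tau^{-4}n\log n/R)$ bits in the worst case. For constant $R$, this is $\tau^{-2}$ times the hash term stated in [15].

**Tradeoff.** Two simple algorithms show how tight this is. The first matches the bound in one round. The second shows that the restriction on $R$ is needed.

**Scope.** The results are asymptotic, and $c$ is very small. They concern the model of [15], in which messages follow edges. We prove nothing for MapReduce with arbitrary keys.

## 2. Problem Formulation

We assume $d=O(n)$ and take logarithms to base 2. For a column $x$, write $x_r$ for its entry in row $r$. Let

- $\mathrm{nnz}=\mathrm{nnz}(A)+\mathrm{nnz}(B)$;
- $\mathrm{OUT}$ be the number of pairs with $\langle a,b\rangle\ge\tau/4$;
- $W=\sum_x\min\{\mathrm{nnz}(x),\tau^{-2}\}$, summed over the columns of $A$ and $B$.

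Thus $W\le\min\{\mathrm{nnz},\,2n\tau^{-2}\}$. Up to a constant, $W$ is the size of the input in words when each column is stored either in full or as a hash, whichever is shorter.

**The computational model.** As in [15], there is a processor for each row, each $A$-column and each $B$-column. A column is adjacent to the rows of its non-zeros, and $N(v)$ is the neighborhood of $v$. A processor knows $n$, $d$, $\tau$, its type and index, its neighbors' types and indices, and the entries on its edges. Local computation and shared randomness are free.

In each of $R$ synchronous rounds, a processor may send a different message along each edge. Afterwards any processor may output any pairs. A non-empty message costs its length plus $\lceil\log R\rceil$ bits for its round number. An output pair costs $\lceil \log n\rceil$ bits. The *cost* on an input is the expected total. In upper bounds, a real number occupies $O(\log n)$ bits.

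An algorithm has *recall $\rho$* if, on every input, each pair with $\langle a,b\rangle\ge\tau$ is output with probability at least $\rho$.

Requiring unit columns does not weaken the lower bounds. A column can simulate a private row that holds its missing norm.

## 3. High Level Description

Give each $A$-column $t$ non-zeros and each $B$-column $k\approx t/\tau^2$ non-zeros. Then $a$ and $b$ are similar if $N(a)\subseteq N(b)$, and dissimilar if they share only one row. The hard graph looks like a tree locally, and its rows have degree at least $D$, which is much larger than $k$. We plant a single pair with $N(a)\subseteq N(b)$.

There is a natural way to find this pair. Column $b$ picks $k/t$ of its rows and sends each of them the names of $k/t$ of its rows, with $O(\log D)$ bits per name. This costs $(k/t)^2\log D\approx\tau^{-4}\log D$ bits per column. We show that nothing does better.

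First, a row has so many edges that it cannot usefully relay information between two particular ones. We replace it by a substitute that draws a random seed and then handles those two edges independently.

Second, the two planted edges at a substitute row are correlated only through the seeds of the other $t-1$ rows of $a$. To $b$, these look like any $t-1$ of its $k$ rows. So only a fraction of about $t/k$ of the communication on the edge from $b$ can concern them.

Third, singling out the planted wedge takes about $\log D$ bits of correlation. There are $t$ rows that might do so, so a typical one needs $(\log D)/t$ bits on average. Each edge of $b$ must therefore carry $(k/t^2)\log D$ bits, up to a constant.

## 4. The significance of the main theorem

**Theorem 4.1.** There are constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $\tau\le1/5$ and $\log n\le n^{c/R}$. Consider any $R$-round algorithm with recall $1/2$.

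- **[Two matrices]** If $\tau^{-1}\log n\le n^{c/R}$, there is an input with $\mathrm{OUT}=0$ and $\mathrm{nnz}=\Theta(n\tau^{-2})$ on which the cost is
$$\Omega(\tau^{-4}n\log n/R)=\Omega(\tau^{-2}\,\mathrm{nnz}\,\log n/R).$$
- **[Self-join]** Under the same condition, even if the algorithm only handles $A=B$, it costs $\Omega(\tau^{-4}n\log n/R)$ on an input in which all distinct columns have similarity below $\tau/4$.
- **[Tradeoff]** There is an input with $\mathrm{OUT}=0$ and $W\ge n$ on which the cost is $\Omega\big(W\min\{\tau^{-2},n^{c/R}\}\log n/R\big)$.

In the first two items, every non-zero column is a normalized $0/1$ vector.

**Theorem 4.2.** There are algorithms with recall $3/4$ that, with probability $1-n^{-6}$, output no pair below $\tau/4$, and that have the following costs.

- **[One round]** $O\big(\tau^{-2}W\log n+\tau^{-1}\|[A^TB]_{\ge\tau/4}\|_1\log n\big)$, where the norm is the sum of the entries that are at least $\tau/4$.
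- **[$R\le\log n$ rounds]** $O\big(n^{13/R}(RW+\mathrm{OUT})\log n\big)$.

For constant $R$ and $\tau$ in the stated range, the worst-case cost apart from output is therefore $\Theta(\tau^{-4}n\log n)$ at recall $1/2$. On the first hard input WHIMP sends $O(\ell\cdot\mathrm{nnz})$ bits, so it is optimal there up to a constant factor. For general $R$ in the range of Theorem 4.1, the worst-case cost per unit of $W$ is
$$\min\{\tau^{-2},\,n^{\Theta(1/R)}\},$$
up to logarithmic factors and apart from output.

**Corollary 4.3.** To achieve recall $1/2$ at cost $(\mathrm{nnz}+\tau^{-2}n+\mathrm{OUT})\cdot\mathrm{polylog}\,n$ for all $\tau$, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient.

*Proof.* Sufficiency is Theorem 4.2 with $R=\lfloor\log n/\log\log n\rfloor$. For necessity, suppose the polylogarithmic factor is $\log^pn$, and take $\tau=(\log n)^{-(p+1)}$. If $R\le c\log n/((p+2)\log\log n)$, the first item of Theorem 4.1 gives cost $\Omega(\tau^{-4}n)$. This exceeds the assumed $O(\tau^{-2}n\log^pn)$. ∎

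So the bound stated in [15] relies on charging once for a hash that is sent to many neighbors. If every edge is charged, no constant-round algorithm attains it for all $\tau$.

## 5. The lower bound

Call a graph with $n$ vertices of each type *$(t,k)$-regular* if every $A$-column has degree $t$ or $0$ and every $B$-column has degree $k$ or $0$.

**Theorem 5.1.** Let $n$ be sufficiently large. Let $t\ge2$, $k\ge t^2$ and $D$ be integers with $\max\{k,\log n\}\le D^{0.01}$ and $D^{100R}\le n$. Suppose that, on every $(t,k)$-regular graph, an $R$-round algorithm outputs each pair with $\emptyset\ne N(a)\subseteq N(b)$ with probability at least $1/2$. Then it costs at least
$$(k/t)^2\,n\log D/6000$$
on some $(t,k)$-regular graph in which no two columns share two rows and at least $n/2$ columns of each type are non-isolated.

Throughout the proof, $o(1)$ tends to zero as $D$ grows, uniformly in the other parameters. We write TV for total variation distance, and set
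$$\beta=(k/t)^2\log D/2000\le D^{0.03},\qquad h=D^{0.04},\qquad\eta=D^{-0.22}.$$

### 5.1 Two graphs and a tree

Let $\Delta=(t+k)D\le D^2$. By Erdős and Sachs [10], for all $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ on at most $\Delta^g$ vertices. Take $g=22R$ and pass to the bipartite double cover.

Call the vertices on one side rows. Split each vertex on the other side into $D$ $A$-columns of degree $t$ and $D$ $B$-columns of degree $k$. Splitting does not reduce the girth. Each row now has $tD$ $A$-edges and $kD$ $B$-edges, and there are at most $n^{0.45}$ columns of each type.

Take as many disjoint copies as fit, and pad with isolated vertices. The result is $G$. It has $n'\ge n/2$ non-isolated columns of each type and $n'/D$ non-isolated rows.

To plant a pair, choose non-isolated columns $a$ and $b$ in different copies. Let $r_1,\dots,r_t$ be the rows of $a$, let $b_i$ be a $B$-neighbor of $r_i$, and let $s_1,\dots,s_t$ be distinct rows of $b$. For each $i$, replace the edges $r_ib_i$ and $s_ib$ by $r_ib$ and $s_ib_i$. The result is $G'$. All degrees are unchanged, and $N(a)\subseteq N(b)$. Let $r_{t+1},\dots,r_k$ be the other rows of $b$. We call $\{a,b,r_1,\dots,r_t\}$ the *core*.

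In $G$, the balls of radius $10R$ around $a$ and $b$ induce disjoint trees. The switch turns them into the core with trees hanging from it, together with $t$ other trees. A cycle of $G'$ that is not contained in the core either uses only old edges, or uses a new edge and leaves these balls. In both cases its length is at least $9R$.

**Fixing the coins.** Assign the indices by three independent random permutations, and call $\lambda(v)$ the *label* of $v$. Suppose the theorem fails, so that the cost on every labeling of $G$ is at most $\beta n/3$. For fixed coins, let $C$ be the average cost on $G$, and let $\sigma$ be the probability of outputting the planted pair in $G'$. Then $\mathbf E[\sigma-3C/(4\beta n)]\ge1/4$. Hence some choice of coins gives a deterministic algorithm with
$$\sigma\ge1/4\qquad\text{and}\qquad C\le\beta n.$$
We will show that $\sigma\le0.18+o(1)$.

We add a free round 0 in which neighbors exchange labels. The *transcript* of an edge consists of its messages in rounds $0,\dots,R$. A processor's messages and output depend only on the labeled ball of radius $R+1$ around it. We extend the algorithm to illegal situations by letting a processor fall silent when it meets one, such as two neighbors of the same type and label. Since neighbors are addressed only by label, executions commute with type-preserving isomorphisms.

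**The tree.** Let $\mathsf T$ be the execution on the infinite tree that has the non-zero degrees of $G$, with independent uniform labels. A ball of radius $2R+3$ has at most $\Delta^{2R+4}\le n^{1/5}$ vertices. Its labels therefore collide with probability at most $n^{-3/5}$. Conditioned on no collision, they are distributed as in $G$. We use $U$ for the transcript of an $A$-edge and $V$ for that of a $B$-edge.

Encode rounds $1,\dots,R$ of a transcript $M$ as follows. For each non-empty message, write a flag bit, a direction bit, the round number, and two bits per message bit. End with a stop bit. This is a prefix-free code whose length $|M|$ is at most one plus four times the cost of the edge.

By symmetry, an $A$-edge of $G$ has expected cost at most $\beta$, and a $B$-edge at most $2\beta/k$. Likewise, each non-isolated processor outputs at most $2\beta D$ pairs in expectation. We obtain four facts about $\mathsf T$.

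**(T1)** $H(U),H(V)\le h$. To see this, condition on whether labels collide. Without a collision, the entropy is at most $2\log n+4\beta+1$. With one, it is at most $n^{1/5}\log n$, since the transcript is a function of the labels in the ball.

**(T2)** For every $L>0$, $\ \mathbf E\min\{|V|,L\}\le8\beta/k+1+Ln^{-3/5}$.

**(T3)** Fix a wedge, that is, a path from an $A$-column through a row $r$ to a $B$-column. Its pair of labels is output within distance $R+1$ of $r$ with probability at most $\eta$. Indeed, $G$ has $n'tkD$ wedges, and they give distinct pairs. So this probability is at most $\beta n/(n'tkD)+n^{-3/5}$.

**(T4)** Fix a column and an independent uniform label. With probability $1-o(1)$, no pair output within distance $R+2$ of the column contains that label. The failure probability is at most $2n^{1/5}\cdot2\beta D/n+n^{-3/5}$.

### 5.2 Replacing the rows

A *player* is an interactive machine with private coins and some ports. In each round, its messages depend on its coins and on the messages it received earlier. A set of vertices, with their labels as coins, is an example. The *weight* of a player on given transcripts is the probability that it sends the outgoing messages when it is fed the incoming ones.

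Wire together players with independent coins. The event that given transcripts occur is an intersection of one event per player. Its probability is therefore the product of the weights. Moreover, given the transcripts up to any round, the players' coins are independent, and the law of each player's coins depends only on its own transcripts. We call these facts the *product property*.

**Lemma 5.2** (after [9]). Let $P$ and $Q$ be the transcript laws of the same wiring, where player $v$ has weight $p_v$ in $P$ and $q_v$ in $Q$. Then
$$\mathrm{TV}(P,Q)\le\sum_v\mathbf E_Q\,(1-p_v/q_v)_+ .$$

*Proof.* We have $\mathrm{TV}(P,Q)=\mathbf E_Q(1-\prod_vp_v/q_v)_+$. For non-negative $z_v$, $(1-\prod_v z_v)_+\le\sum_v(1-z_v)_+$. ∎

In $\mathsf T$, fix a row $r$ together with one $A$-edge and one $B$-edge at $r$. Cutting these two edges leaves three players. Let $e_A(U)$ and $e_B(V)$ be the weights of the two column sides, and let $p(U,V)$ be the weight of the row side. Let $p_A(U)$ and $p_B(V)$ be the weights of the row side when only one of the edges is cut.

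**Lemma 5.3** (after [9]). There are a random seed $\theta\sim\mu$ and one-port players with weights $q_A^\theta,q_B^\theta$, whose round-0 message is determined by $\theta$, such that the law
$$\mathsf S(\theta,U,V)=\mu(\theta)\,q_A^\theta(U)\,q_B^\theta(V)\,e_A(U)\,e_B(V)$$
satisfies $\mathrm{TV}(\mathsf S(U,V),\mathsf T(U,V))\le\eta$.

*Proof.* Let $V^{(1)},V^{(2)},\dots$ be the transcripts of the $B$-edges at $r$. By the chain rule and (T1), some $s<\sqrt D$ satisfies
$$I\big(U;V^{(s+1)}\mid\lambda(r),V^{(1)},\dots,V^{(s)}\big)\le h/\sqrt D .$$
Put $\theta=(\lambda(r),V^{(1)},\dots,V^{(s)})$, and by symmetry take $V=V^{(s+1)}$. Note that $H(\theta\mid\lambda(r))\le h\sqrt D$.

On edge $j$ at $r$, let $x_i^j$ and $y_i^j$ be the messages that $r$ sends and receives in round $i$. Let $M^j_{<i}$ be the earlier messages on that edge. The substitute for edge $j$ draws $x_i^j$ from its conditional law in $\mathsf T$ given $(\theta,M_{<i}^j)$. If that history has probability zero, it stays silent in rounds $i\ge1$. This defines $q_A^\theta$ and $q_B^\theta$.

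In $\mathsf S$, the reply $y_i^j$ has its $\mathsf T$-law given $(M_{<i}^j,x_i^j)$, regardless of $\theta$. The chain rule for divergence on $(\theta,U,V)$ therefore gives
$$\mathrm{KL}(\mathsf T\,\|\,\mathsf S)=I(U;V\mid\theta)+\kappa_A+\kappa_B,\qquad \kappa_j=\sum_iI\big(y_i^j;\theta\mid M^j_{<i},x_i^j\big),$$
where $\kappa_A$ and $\kappa_B$ refer to the two chosen edges.

Let $F_0=\lambda(r)$, and for $i\ge1$ let $F_i$ consist of all messages at $r$ before round $i$. Then $F_i$ determines every $x_i^j$. By the product property, the replies $y_i^j$ are independent over $j$ given $F_i$, and the law of $y_i^j$ depends only on $M_{<i}^j$. Writing $y_i=(y_i^j)_j$, we get
$$\sum_jI\big(y_i^j;\theta\mid M_{<i}^j,x_i^j\big)\le H(y_i\mid F_i)-\sum_jH(y_i^j\mid F_i,\theta)\le I(y_i;\theta\mid F_i).$$
Since $F_{i+1}$ is equivalent to $(F_i,y_i)$, summing over $i$ gives $\sum_j\kappa_j\le h\sqrt D$.

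All $A$-edges have the same $\kappa_j$, and so do all $B$-edges outside the seed. There are at least $D$ edges of each kind, so $\kappa_A,\kappa_B\le h/\sqrt D$. The divergence is thus at most $3h/\sqrt D$, and Pinsker's inequality finishes the proof. ∎

Let $q_A$, $q_B$ and $q$ be the averages over $\theta\sim\mu$ of $q_A^\theta$, $q_B^\theta$ and $q_A^\theta q_B^\theta$. We now define two experiments. Each has players $a$ and $b$, and $k$ row players. Row $i\le t$ is wired to $a$ and $b$, with transcripts $U_i$ and $V_i$. Row $j>t$ is wired only to $b$, with transcript $V_j$.

- In $\mathsf P$, row player $j$ is $r_j$ with its hanging trees, extended to be infinite, and all labels are independent. The row weights are $p$ and $p_B$. Within distance $2R+3$ of $b$, the labeled graph is that of $G'$, up to total variation $n^{-3/5}$.
- In $\mathsf Q$, row player $j$ draws its own seed $\theta_j\sim\mu$ and runs the substitutes on its ports with independent coins. The row weights are $q$ and $q_B$.

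In both experiments, $a$ and $b$ run the real algorithm with independent uniform labels.

**Lemma 5.4.** The $\mathsf Q$-law of $(V_1,\dots,V_k)$ is within $k\eta$ of the $\mathsf T$-law of the transcripts at a $B$-column. The $\mathsf Q$-law of $(\theta_j,V_j)$ is within $(k+1)\eta$ of $\mathsf S(\theta,V)$. The same statements hold for the $U_i$, with $t$ in place of $k$.

*Proof.* In $\mathsf Q$, the $V_j$ are generated by $b$ wired to $k$ players of weight $q_B$. In $\mathsf T$, these players have weight $p_B$. Apply Lemma 5.2 with the expectation taken under $\mathsf T$. Each of the $k$ terms equals
$$\sum_V\big(p_B(V)-q_B(V)\big)_+\,e_B(V)=\mathrm{TV}(\mathsf T(V),\mathsf S(V))\le\eta.$$
This proves the first claim, and shows that $\mathsf Q(V_j)$ is within $(k+1)\eta$ of $\mathsf S(V)$. In both $\mathsf Q$ and $\mathsf S$, the seed given $V$ has law $\mu(\theta)q_B^\theta(V)/q_B(V)$. Including the seed therefore does not change the distance. The argument for $a$ is identical. ∎

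### 5.3 What a column can carry

The law of $(U_i,V_i)$ in $\mathsf Q$ need not be close to $\mathsf S$, because $b$ may tell $r_i$ a good deal about the other rows of $a$. Nevertheless, events that are rare in $\mathsf S$ remain unlikely in $\mathsf Q$, even when summed over the core.

**Lemma 5.5.** If $f(U,V)\in[0,1]$ and $\mathbf E_{\mathsf S}f\le2\eta$, then
$$\sum_{i=1}^t\mathbf E_{\mathsf Q}f(U_i,V_i)\le0.09+o(1).$$

*Proof.* The $t$ terms are equal, so consider $i=1$. Let $L=D^{0.1}$. Put $\tilde V=V_1$ if $|V_1|\le L$, and $\tilde V=\bot$ otherwise. Set $f(U,\bot)=0$. By (T2) and Lemma 5.4,
$$\mathbf E_{\mathsf Q}\min\{|V_1|,L\}\le8\beta/k+2 .$$
Hence $\Pr_{\mathsf Q}[\tilde V=\bot]\le D^{-0.06}$.

All entropies below are taken in $\mathsf Q$. The round-0 messages of $V_1$ are determined by $\theta_1$ and $\lambda(b)$. Also $\beta/k\ge\log D/2000$, because $k\ge t^2$. Therefore
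$$H(\tilde V\mid\theta_1,\lambda(b))\le8\beta/k+3\le9\beta/k .$$
The seeds and $\lambda(b)$ are independent, so $I(\theta_2,\dots,\theta_k;\tilde V\mid\theta_1)\le9\beta/k$.

Among $\theta_2,\dots,\theta_k$, choose $\lfloor(k-1)/(t-1)\rfloor\ge k/(2t)$ disjoint groups of size $t-1$. The groups are independent given $\theta_1$. Their mutual informations with $\tilde V$, given $\theta_1$, therefore sum to at most $9\beta/k$. These informations are all equal, because the $B$-side of $\mathsf Q$ is symmetric in rows $2,\dots,k$.

Given $\theta_1,\dots,\theta_t$, the transcripts $U_1$ and $V_1$ are independent. By data processing,
$$I(U_1;\tilde V\mid\theta_1)\le I(\theta_2,\dots,\theta_t;\tilde V\mid\theta_1)\le\frac{2t}{k}\cdot\frac{9\beta}{k}=\frac{0.009\log D}{t}.\tag{1}$$

Let $\mathsf Q'$ have the same marginals on $(\theta_1,U_1)$ and on $(\theta_1,V_1)$ as $\mathsf Q$, but with $U_1$ and $V_1$ independent given $\theta_1$. Both $\mathsf Q'$ and $\mathsf S$ are conditional products over a seed with law $\mu$. So Lemma 5.4 gives $\mathrm{TV}(\mathsf Q',\mathsf S)\le(t+k+2)\eta$, and
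$$\mathbf E_{\mathsf Q'}f(U_1,\tilde V)\le(t+k+4)\eta\le D^{-0.2}.$$

On $(\theta_1,U_1,\tilde V)$, the divergence of $\mathsf Q$ from $\mathsf Q'$ is the left side of (1). Recall the variational inequality $\mathbf E_Qg\le\mathrm{KL}(Q\|Q')+\log\mathbf E_{Q'}2^g$. Apply it with $g=0.1\log D\cdot f$, for which $2^g\le1+D^{0.1}f$. This gives
$$0.1\log D\cdot\mathbf E_{\mathsf Q}f(U_1,\tilde V)\le\frac{0.009\log D}{t}+\log\big(1+D^{-0.1}\big).$$
Adding the probability of $\bot$, we get $\mathbf E_{\mathsf Q}f(U_1,V_1)\le0.09/t+2D^{-0.06}$. Finally, multiply by $t\le D^{0.01}$. ∎

### 5.4 Completing the proofs

*Proof of Theorem 5.1.* We first compare $\mathsf P$ with $\mathsf Q$ on all their transcripts. Let $\varphi=(1-p/q)_+$ and $\psi=(1-p_B/q_B)_+$, each set to zero where its denominator vanishes. Then
$$\mathbf E_{\mathsf S}\varphi=\mathrm{TV}(\mathsf S(U,V),\mathsf T(U,V))\le\eta,$$
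and likewise $\mathbf E_{\mathsf S}\psi\le\eta$. By Lemma 5.4, $\mathbf E_{\mathsf Q}\psi(V_j)\le(k+2)\eta$. Lemmas 5.2 and 5.5 now give
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le\sum_{i\le t}\mathbf E_{\mathsf Q}\varphi(U_i,V_i)+\sum_{j>t}\mathbf E_{\mathsf Q}\psi(V_j)\le0.09+o(1).\tag{2}$$

Call a processor *near* if it is within distance $R+2$ of $a$ or $b$, and *far* otherwise.

**Far processors.** In $G'$, the ball of radius $R+1$ around a far processor avoids the core and contains no cycle. Its output is therefore distributed as in $G$, and the far processors output at most $\beta n$ pairs in expectation. Given the labels in such a ball, $(\lambda(a),\lambda(b))$ is uniform over at least $n^2/4$ values. So some far processor outputs the planted pair with probability at most $4\beta/n=o(1)$.

**Near processors.** Their outputs depend only on the ball of radius $2R+3$ around $b$, so we may work in $\mathsf P$. We define three functions of the transcripts, each set to zero on transcripts that the relevant real players cannot produce.

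- $g(U_i,V_i)$ is the conditional probability that a near processor in real row player $i\le t$ outputs $(\lambda(a),\lambda(b))$. Both labels are part of these two transcripts.
- $g_a(U_1,\dots,U_t,\lambda)$ indicates that $a$ outputs a pair containing $\lambda$.
- $g_b(V_1,\dots,V_k,\lambda)$ is the conditional probability that $b$, or a near processor in a real row player $j>t$, outputs a pair containing $\lambda$.

By the product property, the same functions describe these events in $\mathsf P$ and in $\mathsf T$.

By (T3), $\mathbf E_{\mathsf T}\,g\le\eta$. Hence $\mathbf E_{\mathsf S}\,g\le2\eta$, and Lemma 5.5 applies to $g$.

In $\mathsf Q$, the label $\lambda(b)$ is uniform and independent of $(U_1,\dots,U_t)$. Similarly, $\lambda(a)$ is uniform and independent of $(V_1,\dots,V_k)$. By Lemma 5.4 and (T4), both $g_a(\cdot,\lambda(b))$ and $g_b(\cdot,\lambda(a))$ have $\mathsf Q$-expectation $o(1)$.

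The probability that a near processor outputs the planted pair is therefore at most
$$\mathbf E_{\mathsf P}\min\Big\{1,\ g_a+g_b+\sum_{i\le t}g(U_i,V_i)\Big\}\le\mathrm{TV}(\mathsf P,\mathsf Q)+0.09+o(1).$$
Together with (2), this gives $\sigma\le0.18+o(1)$, which contradicts $\sigma\ge1/4$. ∎

*Proof of Theorem 4.1.* Take $c=10^{-5}$ and $D=\lfloor n^{1/(100R)}\rfloor$, so that $\log D=\Theta(\log n/R)$. In each case below, $\max\{k,\log n\}\le n^{3c/R}\le D^{0.01}$. The entries are fixed functions of $t$, $k$ and $\tau$, so a similarity algorithm yields an algorithm for Theorem 5.1.

**Two matrices.** Let $t=5$ and $k=\lfloor5/\tau^2\rfloor$, and use normalized $0/1$ columns. Containment gives similarity $\sqrt{t/k}\ge\tau$. A single shared row gives $1/\sqrt{tk}<\tau/4$. The hard graph has $\Theta(nk)$ edges, and $(k/t)^2=\Theta(\tau^{-4})$.

**Self-join.** Let $t=\lfloor4/\tau\rfloor+1$ and $k=\lfloor t/\tau^2\rfloor$. Since $\tau\le1/5$, we have $t\le\tau^{-2}$, and so $k\ge t^2$. Use Theorem 5.1 with $\lfloor n/2\rfloor$ in place of $n$, also in the definition of $D$. Place all the normalized columns in one matrix, padded with zeros.

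A self-join algorithm has two processors for each column. One processor can simulate both, at a constant factor in cost. Containment again gives similarity at least $\tau$. In the hard graph, distinct columns have similarity at most $1/t<\tau/4$. Again $(k/t)^2=\Theta(\tau^{-4})$.

**Tradeoff.** Let $t=5$ and $k=\lfloor\min\{5\tau^{-2},n^{c/R}\}\rfloor$, which is at least $25$ for large $n$. Give $A$ the entries $1/\sqrt5$ and $B$ the entries $\tau/\sqrt5$. All column norms are at most 1. Containment gives similarity $\tau$, and a single shared row gives $\tau/5$. Since $n\le W\le2nk$, the cost $\Omega(nk^2\log D)$ is $\Omega(Wk\log D)$. ∎

## 6. Matching algorithms

Both algorithms combine known tools. We use Lemma 5.1 of [15]: with probability $1-n^{-6}$, the column norms and the SimHash values of length $\ell=O(\tau^{-2}\log n)$ estimate all inner products to within $\tau/4$. To *test* a pair is to output it if its estimate is at least $\tau/2$. When the estimates fail, at most $O(n^3)$ pairs are output, which adds $o(1)$ to the expected cost.

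*Proof of Theorem 4.2, one round.* We thin the graph by threshold sampling, as in Daliri et al. [8]. Each row $r$ has a shared uniform value $u_r\in[0,1]$.

1. Column $x$ *keeps* its edge to $r$ if $u_r\le16x_r^2/\tau^2$. It sends its hash and norm along each kept edge.
2. Row $r$ tests $(a,b)$ if both edges are kept and $u_r\le4a_rb_r/\tau$.

Column $x$ keeps at most $\min\{\mathrm{nnz}(x),16/\tau^2\}$ edges in expectation. A pair is tested at most $4\langle a,b\rangle/\tau$ times in expectation. This gives the stated cost.

For recall, suppose $\langle a,b\rangle\ge\tau$. Call row $r$ *balanced* if $\min(a_r,b_r)\ge(\tau/4)\max(a_r,b_r)$. The unbalanced rows contribute at most
$$(\tau/4)\sum_r\max(a_r,b_r)^2\le\tau/2$$
to the inner product. The balanced rows therefore contribute at least $\tau/2$. At a balanced row, $u_r\le4a_rb_r/\tau$ implies that both edges are kept. So the pair goes untested with probability at most $e^{-2}$. ∎

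*Proof of Theorem 4.2, $R$ rounds.* Describe each column by its entries or by its hash and norm, whichever is shorter. These descriptions total $O(W\log n)$ bits, and a recipient can compute any missing hash from the shared randomness.

If $R<12$, each column sends its description to all its rows, and the rows test all pairs they see. This costs $O(n(W+\mathrm{OUT})\log n)$, which suffices.

Otherwise, let $\rho=\lfloor R/2\rfloor\ge6$, and let $N=O(n)$ be the number of processors. We cover the graph of kept edges by clusters, in the manner of sparse covers [4], using the random shifts of Miller, Peng and Xu [12]. Run $\lceil6N^{6/\rho}\rceil=O(n^{13/R})$ independent trials in parallel. A trial works as follows.

1. Each vertex $v$ has a shared exponential value $\delta_v$ with rate $\gamma=3\ln N/\rho$. If some $\delta_v$ exceeds $\rho$, the trial is skipped.
2. Each vertex $u$ joins the center $v$ that maximizes $\delta_v-\mathrm{dist}(u,v)$.
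3. Each column routes its description to its center, which tests all pairs it receives.

The center of $u$ is within distance $\rho$, and every vertex on a shortest path to it chooses the same center. Step 2 therefore takes $\rho$ rounds, in which each vertex announces its current best center and distance. Step 3 takes $\rho$ more rounds. A trial costs $O((RW+\mathrm{OUT})\log n)$ in expectation.

By the previous proof, with probability at least $1-e^{-2}$ a similar pair has kept edges to a common row $r$. By memorylessness, the best value at $r$ beats the second best by more than 2 with probability at least $e^{-2\gamma}=N^{-6/\rho}$. In that case all neighbors of $r$ along kept edges join the same center.

A trial is skipped with probability at most $N^{-2}$. It therefore tests the pair with probability at least $N^{-6/\rho}/2$. The recall is at least $(1-e^{-2})(1-e^{-3})-n^{-6}>3/4$. ∎

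## References

[1] A. Abboud, K. Censor-Hillel, S. Khoury, C. Lenzen. Fooling views: a new lower bound technique for distributed computations under congestion. *Distributed Computing*, 2020.

[2] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[3] S. Assadi, J. Sundaresan. Distributed triangle detection is hard in few rounds. *FOCS*, 2025.

[4] B. Awerbuch, D. Peleg. Sparse partitions. *FOCS*, 1990.

[5] P. Beame, C. Rashtchian. Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube. *SODA*, 2017.

[6] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[7] E. Cohen, D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *Journal of Algorithms*, 1999.

[8] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang. Sampling methods for inner product sketching. arXiv:2309.16157, 2023.

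[9] Y. Danieli, T. Waizer. A nearly logarithmic lower bound for triangle detection in CONGEST. arXiv:2612.20743, 2026.

[10] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

[11] O. Fischer, T. Gonen, F. Kuhn, R. Oshman. Possibilities and impossibilities for distributed subgraph detection. *SPAA*, 2018.

[12] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[13] R. Pagh, J. Sivertsen. The space complexity of inner product filters. *ICDT*, 2020.

[14] C. Rashtchian, A. Sharma, D. Woodruff. LSF-Join: locality sensitive filtering for distributed all-pairs set similarity under skew. *WWW*, 2020.

[15] A. Sharma, C. Seshadhri, A. Goel. When hashes met wedges: a distributed algorithm for finding high similarity vectors. *WWW*, 2017.

[16] D. Woodruff, Q. Zhang. Distributed statistical estimation of matrix products with applications. *PODS*, 2018.
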